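# A Direct Convergence Proof for Lipschitz Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy interval estimation uses logged transitions to bound the expected reward of a policy before it is deployed. Tang et al. (2020) compute such bounds by Lipschitz value iteration. Their main theorem states that the iterates decrease to the optimum over all Lipschitz Q-functions that satisfy the sampled Bellman inequalities. In this work, we prove that theorem with one inequality, one induction and one monotone limit. The inequality shows that the initialization already dominates every feasible function, so no contraction estimate, fixed-point theorem or uniqueness argument is needed. We also give short proofs of the accompanying linear rate and covering-radius bound, with the original constants.

## 1 Introduction

Off-policy evaluation estimates the reward of a target policy in reinforcement learning from data gathered by other policies. When a wrong decision is costly, one wants an interval that is guaranteed to contain this reward. Tang et al. (2020) obtain one by maximizing and minimizing the reward over Lipschitz Q-functions, subject to a Bellman inequality at each observed transition. They show that their *Lipschitz value iteration* approaches both endpoints monotonically from the outside, so it gives a valid interval whenever it is stopped.

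The main difficulty in their proof is to identify the limit of the iteration with the optimum. They introduce function classes that contain their own envelopes and have contractive envelope operators. They then show that an envelope Bellman equation has exactly one solution, and reach this solution by a second iteration started at an optimizer. Altogether the argument takes four lemmas and a general convergence theorem.

We observe that this identification comes for free from their initialization. The calculation showing that the first step goes down also shows that every feasible function lies below the starting point. Both facts persist under the update. The limit is therefore a feasible function above all the others, which makes it optimal.

**Related Work** The algorithms and their guarantees are due to Tang et al. (2020), and our contribution is the proof. The envelope formula is the Lipschitz extension of McShane (1934). Earlier uses of Lipschitz constraints and envelopes in reinforcement learning include approximate linear programming (Pazis & Parr, 2011) and optimistic exploration (Pazis & Parr, 2013; Yang et al., 2019). Half of our induction is the usual optimism argument of the latter literature, applied to an arbitrary feasible function in place of the true Q-function.

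The standard analysis of discounted iterations goes through contraction (Blackwell, 1965; Bertsekas, 2022). Lakshminarayanan & Bhatnagar (2014) carry it out for a closely related iteration with min-plus projections. Section 3.3 compares our proof with this route.

Another classical approach relies on order alone (Kantorovich, 1939; Tarski, 1955). It has been applied to optimization under monotone constraints (Consolini et al., 2018) and to dynamic programs that are not contractive (e.g., Peng et al., 2026). We borrow its pattern of descending from an upper bound on all subsolutions, but invoke none of its theorems. What we add is that the initialization of Tang et al. is such a bound.

## 2 Background and Problem Settings

We fix the notation, following Tang et al. (2020).

**Markov Decision Process** Let $\mathcal X=\mathcal S\times\mathcal A$ be the space of state-action pairs, with a metric $d$. Let $\gamma\in(0,1)$ be the discount factor, $\pi$ the target policy, and $\mu_{0,\pi}$ the law of the initial state-action pair. Rewards and state transitions are deterministic. We observe $n\ge1$ pairs $x_i$, with rewards $r_i$ and next states $s_i'$. Write $x_i'=(s_i',a_i')$ for the random next pair, where $a_i'\sim\pi(\cdot\mid s_i')$.

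**Q-function and Bellman Equation** For a function $Q$ on $\mathcal X$, set

$$
\mathcal B^\pi Q(x_i)=r_i+\gamma\,\mathbb E[Q(x_i')],\qquad R[Q]=\mathbb E_{x\sim\mu_{0,\pi}}[Q(x)]. \tag{1}
$$

Both maps are monotone for the pointwise order $\preceq$. The true Q-function satisfies $Q^\pi(x_i)=\mathcal B^\pi Q^\pi(x_i)$, and the quantity to be bounded is $R^\pi=R[Q^\pi]$.

Throughout, $\mathbb E[d(x_i,x_i')]$ and $R[d(\cdot,x_1)]$ are finite. This says exactly that the initialization (4) below and its reward are finite. It makes every Lipschitz function integrable in (1).

## 3 Main Results

We now state the guarantees and explain the argument. The proofs are in Appendix B. Lower bounds follow by a change of sign, given in Appendix A.

### 3.1 Optimization Framework

Fix $\eta>0$, and let $\mathcal F_\eta$ be the set of $\eta$-Lipschitz real functions on $\mathcal X$. Call $Q$ *feasible* if $Q\in\mathcal F_\eta$ and $Q(x_i)\le\mathcal B^\pi Q(x_i)$ for all $i\in[n]$. The upper endpoint of the interval is

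$$
\overline{R^\pi_{\mathcal F}}=\sup\{R[Q]:Q\text{ is feasible}\}. \tag{2}
$$

Call $Q\in\mathcal F_\eta$ *lower feasible* if it satisfies the reversed inequalities. The lower endpoint $\underline{R^\pi_{\mathcal F}}$ is the infimum of $R[Q]$ over such functions.

### 3.2 Iteration in Lipschitz Function Space

Lipschitz value iteration keeps a label $\overline q_{t,i}$ at each data point. It alternates between forming an envelope and applying the Bellman operator:

$$
\overline Q_t(x)=\min_{j\in[n]}\{\overline q_{t,j}+\eta\,d(x,x_j)\},\qquad
\overline q_{t+1,i}=\mathcal B^\pi\overline Q_t(x_i). \tag{3}
$$

The envelope has the following familiar description.

**Proposition 3.1.** *$\overline Q_t$ is the greatest function $Q\in\mathcal F_\eta$ with $Q(x_i)\le\overline q_{t,i}$ for all $i\in[n]$.*

### 3.3 Convergence Analysis

The following is the monotone convergence theorem of Tang et al. (2020, Section 3.3). Their statement presupposes a maximizer of (2), whose existence we include in the conclusion.

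**Theorem 3.2.** *There is a greatest feasible function $\overline Q^\pi$, and it attains the supremum in (2). If (3) is initialized with*

$$
\overline q_{0,i}=\frac{r_i+\gamma\eta\,\mathbb E[d(x_i,x_i')]}{1-\gamma}, \tag{4}
$$

*then for every $t\ge0$,*

$$
\overline Q_t\succeq\overline Q_{t+1}\succeq\overline Q^\pi,\qquad
R[\overline Q_t]\ge R[\overline Q_{t+1}]\ge\overline{R^\pi_{\mathcal F}},
$$

*and $R[\overline Q_t]\to\overline{R^\pi_{\mathcal F}}$. Under the model assumption $Q^\pi\in\mathcal F_\eta$, also $\overline{R^\pi_{\mathcal F}}\ge R^\pi$.*

Every maximizer of (2) is feasible, so the displayed order holds for any choice of maximizer. The original proof assumes that $\mu_{0,\pi}$ has full support. We do not need this assumption. When it holds the maximizer is unique, since $\overline Q^\pi$ minus any maximizer is continuous, nonnegative and of mean zero.

The proof rests on one inequality. For any $Q\in\mathcal F_\eta$,

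$$
\mathcal B^\pi Q(x_i)\le r_i+\gamma\,\mathbb E\big[Q(x_i)+\eta\,d(x_i,x_i')\big]
=\gamma\,Q(x_i)+(1-\gamma)\,\overline q_{0,i}. \tag{5}
$$

For $Q=\overline Q_0$ it gives $\overline q_{1,i}\le\overline q_{0,i}$, which is essentially the calculation of Tang et al. For feasible $Q$ it gives $Q(x_i)\le\overline q_{0,i}$, and this second use replaces their fixed-point analysis.

**Comparison with the Contraction Argument** Even after it is specialized to $\mathcal F_\eta$, the standard route has five steps:

1. Show that the iterates decrease.
2. Show that the update is a contraction.
3. Obtain a unique, globally attracting fixed point from Banach's theorem.
4. Check that the limit is feasible.
5. Restart the iteration at an arbitrary feasible function, and show that it increases to the same limit.

Our proof keeps steps 1 and 4, with the limit taken as a pointwise infimum. Optimality comes from the inequality and the induction already used for step 1, so steps 2, 3 and 5 disappear.

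Contraction is not implicit in the argument either. It uses only inequality (5), the existence of a feasible function, and the monotonicity and continuity from above of $\mathcal B^\pi$. On a one-point space with $\overline q_0=0$, the map $Q\mapsto\min\{Q,0\}$ has all these properties and infinitely many fixed points.

A contraction estimate is needed only for the rate. Tang et al. state the upper estimate on $R[\overline Q_t]-\overline{R^\pi_{\mathcal F}}$ in the next result.

**Proposition 3.3.** *Run (3) from any labels, and put $C=\max_i|\overline q_{1,i}-\overline q_{0,i}|$. Then*

$$
\big|R[\overline Q_t]-\overline{R^\pi_{\mathcal F}}\big|\le\|\overline Q_t-\overline Q^\pi\|_\infty\le\frac{C\gamma^t}{1-\gamma}.
$$

### 3.4 Tightness of the Bounds

Tang et al. (2020, Section 3.4) bound the width of the interval by comparing the fixed points of the upper and lower iterations. We derive the same bound directly from the constraints, without reference to the algorithm.

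**Theorem 3.4.** *Suppose that $\varepsilon_X=\sup_{x\in\mathcal X}\min_i d(x,x_i)$ is finite, as it is when $\mathcal X$ is compact. Then*

$$
\overline{R^\pi_{\mathcal F}}-\underline{R^\pi_{\mathcal F}}\le\frac{2\eta\,\varepsilon_X}{1-\gamma}.
$$

## 4 Practical Considerations

We discuss two points that arise when the algorithm is run.

### 4.1 Subsampling

To save computation, Tang et al. choose a nonempty batch $S_t\subseteq[n]$ and update

$$
\overline q_{t+1,i}=\min\{\overline q_{t,i},\,\mathcal B^\pi\widetilde Q_t(x_i)\}\quad(i\in S_t),\qquad
\widetilde Q_t(x)=\min_{j\in S_t}\{\overline q_{t,j}+\eta\,d(x,x_j)\}. \tag{6}
$$

The other labels stay fixed. Their guarantee for this variant follows from the same induction.

**Proposition 4.1.** *Run (6) from (4) with any sequence of batches, and let $\overline Q_t$ be the envelope of all $n$ labels. Then $\overline Q_t\succeq\overline Q_{t+1}\succeq\overline Q^\pi$ for all $t\ge0$.*

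### 4.2 Slack in the Bellman Constraints

The original proof asserts in passing that the limit satisfies the sampled Bellman equations with equality. This can fail even when $Q^\pi\in\mathcal F_\eta$, although the theorem is unaffected.

Take the states $\{0,1,3\}\subset\mathbb R$, one action, zero rewards, $\eta=1$ and $\gamma=1/2$. Let the transitions be $0\to0$, $1\to3$ and $3\to3$, and observe the first two. Then $\overline q_0=(0,2)$ and $\overline Q_0(x)=x$. This function is feasible, so it equals $\overline Q^\pi$ by Theorem 3.2. Yet

$$
\overline Q^\pi(1)=1<\tfrac32=\mathcal B^\pi\overline Q^\pi(1).
$$

A stopping rule should therefore monitor the change in the labels, since the Bellman residual of $\overline Q_t$ need not vanish. Our proof uses only the inequalities.

## 5 Conclusion

The initialization of Lipschitz value iteration lies above every feasible function, and the update preserves this property while decreasing to a feasible limit. This proves the convergence theorem of Tang et al. (2020) without their auxiliary theory of general function classes.

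# Appendix

## A Lower Bound Results

The lower iteration is

$$
\underline Q_t(x)=\max_{j}\{\underline q_{t,j}-\eta\,d(x,x_j)\},\qquad
\underline q_{t+1,i}=\mathcal B^\pi\underline Q_t(x_i),\qquad
\underline q_{0,i}=\frac{r_i-\gamma\eta\,\mathbb E[d(x_i,x_i')]}{1-\gamma}.
$$

Its negative is the iteration (3)–(4) for the rewards $-r_i$. Likewise, $Q$ is lower feasible exactly when $-Q$ is feasible for those rewards. By Theorem 3.2 there is thus a least lower feasible function $\underline Q^\pi$, with

$$
\underline Q_t\preceq\underline Q_{t+1}\preceq\underline Q^\pi,\qquad R[\underline Q_t]\uparrow\underline{R^\pi_{\mathcal F}}.
$$

If $Q^\pi\in\mathcal F_\eta$, then $\underline{R^\pi_{\mathcal F}}\le R^\pi$. Propositions 3.3 and 4.1 transfer in the same way.

## B Proofs

### B.1 Monotonic Convergence

**Proof of Proposition 3.1.** A real-valued pointwise infimum of members of $\mathcal F_\eta$ lies in $\mathcal F_\eta$, by taking infima in $f(x)\le f(y)+\eta\,d(x,y)$. Hence $\overline Q_t\in\mathcal F_\eta$. The term $j=i$ in (3) gives $\overline Q_t(x_i)\le\overline q_{t,i}$. Any $Q\in\mathcal F_\eta$ obeying these bounds satisfies $Q(x)\le\overline q_{t,j}+\eta\,d(x,x_j)$ for every $j$, so $Q\preceq\overline Q_t$. ∎

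**Proof of Theorem 3.2.** Let $Q$ be any feasible function. One exists, namely the constant $\min_i r_i/(1-\gamma)$. We show by induction on $t$ that

$$
Q(x_i)\le\overline q_{t,i}\quad\text{and}\quad\overline q_{t+1,i}\le\overline q_{t,i}\qquad\text{for all }i. \tag{7}
$$

For $t=0$, both follow from (5), applied to $Q$ and to $\overline Q_0$:

$$
\begin{aligned}
Q(x_i)&\le\mathcal B^\pi Q(x_i)\le\gamma\,Q(x_i)+(1-\gamma)\,\overline q_{0,i},\\
\overline q_{1,i}&=\mathcal B^\pi\overline Q_0(x_i)\le\gamma\,\overline Q_0(x_i)+(1-\gamma)\,\overline q_{0,i}\le\overline q_{0,i}.
\end{aligned}
$$

If (7) holds at $t$, then $Q\preceq\overline Q_t$ and $\overline Q_{t+1}\preceq\overline Q_t$ by Proposition 3.1. Applying $\mathcal B^\pi$ to both relations and using $Q(x_i)\le\mathcal B^\pi Q(x_i)$ gives (7) at $t+1$.

Thus $\overline Q_t$ decreases to $\overline Q^\pi:=\inf_t\overline Q_t$, which dominates every feasible $Q$. As a real-valued infimum, it lies in $\mathcal F_\eta$. Since $Q\preceq\overline Q_t\preceq\overline Q_0$, dominated convergence lets us pass to the limit in

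$$
\overline Q_{t+1}(x_i)\le\overline q_{t+1,i}=\mathcal B^\pi\overline Q_t(x_i).
$$

So $\overline Q^\pi$ is itself feasible, and is therefore the greatest feasible function. It follows that $R[\overline Q_t]\downarrow R[\overline Q^\pi]=\overline{R^\pi_{\mathcal F}}$. Finally, if $Q^\pi\in\mathcal F_\eta$, then $Q^\pi$ is feasible and $R^\pi\le\overline{R^\pi_{\mathcal F}}$. ∎

### B.2 Linear Convergence

We shift the iterate by a constant, as in the error bounds of MacQueen (1966).

**Proof of Proposition 3.3.** Put $c=C\gamma^t/(1-\gamma)$. Changing each label by at most $\delta$ changes the envelope by at most $\delta$, and the next labels by at most $\gamma\delta$. Hence $|\overline q_{t+1,i}-\overline q_{t,i}|\le C\gamma^t=(1-\gamma)c$. Therefore

$$
\overline Q_t(x_i)-c\le\overline q_{t,i}-c\le\overline q_{t+1,i}-\gamma c=\mathcal B^\pi(\overline Q_t-c)(x_i).
$$

So $\overline Q_t-c$ is feasible, and $\overline Q_t-c\preceq\overline Q^\pi$.

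For the other direction, let $m=\max_i\{\overline Q^\pi(x_i)-\overline q_{t,i}\}$. Proposition 3.1 gives $\overline Q^\pi\preceq\overline Q_t+m$, so

$$
\overline Q^\pi(x_i)\le\mathcal B^\pi\overline Q^\pi(x_i)\le\overline q_{t+1,i}+\gamma m\le\overline q_{t,i}+(1-\gamma)c+\gamma m.
$$

Thus $m\le(1-\gamma)c+\gamma m$, that is, $m\le c$. This proves $\|\overline Q_t-\overline Q^\pi\|_\infty\le c$. Taking expectations gives the bound on the rewards. ∎

### B.3 Tightness of the Bounds

**Proof of Theorem 3.4.** Let $U$ be feasible and $V$ lower feasible, and put $G=U-V$. Since $G$ is $2\eta$-Lipschitz,

$$
M:=\sup_xG(x)\le\max_iG(x_i)+2\eta\,\varepsilon_X<\infty.
$$

Subtracting the constraints on $U$ and $V$ gives $G(x_i)\le\gamma\,\mathbb E[G(x_i')]\le\gamma M$. Hence $M\le\gamma M+2\eta\,\varepsilon_X$, and

$$
R[U]-R[V]\le M\le\frac{2\eta\,\varepsilon_X}{1-\gamma}.
$$

Take the supremum over $U$ and $V$. ∎

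### B.4 Subsampling

**Proof of Proposition 4.1.** The labels never increase, so $\overline Q_{t+1}\preceq\overline Q_t$. By (5) and feasibility, $\overline Q^\pi(x_i)\le\overline q_{0,i}$ for all $i$. If $\overline Q^\pi(x_i)\le\overline q_{t,i}$ for all $i$, then $\overline Q^\pi\preceq\overline Q_t\preceq\widetilde Q_t$, and so

$$
\overline Q^\pi(x_i)\le\mathcal B^\pi\overline Q^\pi(x_i)\le\mathcal B^\pi\widetilde Q_t(x_i).
$$

By (6), $\overline Q^\pi(x_i)\le\overline q_{t+1,i}$ for all $i$. Induction and Proposition 3.1 give $\overline Q^\pi\preceq\overline Q_t$ for every $t$. ∎
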